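# Whether Conditional Disclosure Needs a Trusted Party Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Devices that disclose verifiable private information conditionally can remove inefficiency, but someone has to run them. We ask when two players can do without such a device. They may use private correlated signals and any finite number of rounds of unconditional verifiable disclosure, but they cannot commit to actions. We prove that no algorithm answers this question. From any Turing machine we construct a finite Bayesian game in which a trusted device attains the first best. If the machine halts, unconditional disclosure also attains it in exact Bayesian Nash equilibrium. Otherwise no exact equilibrium yields any surplus, and an $r$-round $\epsilon$-equilibrium yields $O(r^4\epsilon)$, even with cryptography. The result concerns exact or nearly exact incentives: an error of $O(1/r)$ always suffices to remove the device. In contrast, any outcome that a mediator can support without verifying types can be implemented in our model with exponentially small error.

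## 1 Introduction

When can self-interested agents exchange secrets without trusting anyone else? Private information causes bargaining failure and conflict, and proving one's information to an opponent may expose a weakness. DiGiovanni and Clifton (2022) address this problem with devices that disclose a player's type only if the other players' devices meet stated conditions. Their folk theorem covers all feasible and interim individually rational payoffs, and they propose it as a standard for cooperation without a mediator.

Something must still check the conditions and release the information to both sides at once. They suggest a secure box, and ask whether secure computation could help build one. The difficulty is that a participant in a two-party protocol can read a message and then leave. Releasing information gradually limits the gain from leaving. One would therefore like a condition on the game that says when gradual, unconditional disclosure can replace the box.

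We show that no computable condition exists. Our contributions are as follows.

1. We prove that it is undecidable whether two players who cannot commit to actions need a trusted device to reach the first best in exact equilibrium (Theorem 1). This holds under the promise that they can obtain either all of the surplus or none of it. Hence the best equilibrium welfare cannot be computably approximated, and the number of rounds needed has no computable bound. The positive instances use no cryptography. In the negative instances, even cryptographic protocols with polynomially many rounds and negligible incentive error obtain only negligible surplus.

2. We show that the gap between negligible and polynomial error comes from verification. If a mediator can support an outcome without checking types, then simultaneous disclosure implements it with exponentially small error (Theorem 2). No strict incentives are required.

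## 2 Related Work

**Commitment games and program equilibrium.** The folk theorems of Tennenholtz (2004), Kalai et al. (2010), Forges (2013), and DiGiovanni and Clifton (2022) take the execution of devices as given. We study outcomes that need no commitment to actions, so the only trusted service is disclosure. The appendix of the last paper asks when unconditional disclosure suffices if commitment devices remain available. Our question removes those devices as well.

**Unmediated communication.** Our mediated benchmark is a certification equilibrium in the sense of Forges and Koessler (2005). Forges and Koessler (2008) study long disclosure with one informed player. The closest results to ours are positive. Vida and Forges (2013) implement essentially every two-player communication equilibrium by correlated signals and long cheap talk. Groce and Katz (2012) obtain fair computation for players with strict incentives. Both use slack in the incentive to participate. Our games have no such slack for the types that matter.

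**Fair exchange.** Even and Yacobi (1980) and Cleve (1986) proved impossibility results for particular tasks. Gordon et al. (2011) found nontrivial functions that can be computed with complete fairness. Asharov et al. (2015) gave a linear-algebraic characterization for Boolean functions with a common output, and Daza and Makriyannis (2017) gave protocols for further finite functions. These characterizations let a party substitute any input. To our knowledge, undecidability with verified inputs has not been shown before.

We borrow backup actions from Cleve, a hidden switching round from Gordon et al. (2011) and Gordon and Katz (2010), and masked tables from Ishai et al. (2013). Unrolling a ring of indistinguishable roles recalls Fischer, Lynch, and Merritt (1986). Gafni and Koutsoupias (1999) used loops to prove undecidability for distributed tasks, in a model without incentives.

## 3 Preliminaries: Disclosure Protocols and Inefficiency

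### 3.1 Definitions

Let $G$ be a two-player Bayesian game with finite type sets $T_i$, finite action sets $A_i$, a common prior, and payoffs $u_i(\mathbf t,\mathbf a)$. *Welfare* is the expectation of $u_1+u_2$. An *$\epsilon$-equilibrium* is a strategy profile from which no type gains more than $\epsilon$ by deviating. It is *exact* if $\epsilon=0$.

**Definition 1.** A correlated policy $\mu(\mathbf a\mid\mathbf t)$ is a **mediated equilibrium** if:

- it is *obedient*: no player who knows her type and her own recommended action gains by playing another action;
- it is *interim individually rational* (INTIR): each player $i$ has a strategy $\nu_i(\cdot\mid t_i)$ that holds every opposing type to at most its payoff under $\mu$.

A trusted device implements such a policy. If both players prove their types to it, it tells each her action. Otherwise it discloses nothing, and the player who participated uses $\nu_i$.

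**Definition 2.** In an $r$-round **disclosure protocol**, the players first receive private signals $(z_1,z_2)$, drawn from a finite joint distribution independently of their types. In each of $r\ge1$ rounds, each player $i$ simultaneously announces a set that must contain $(t_i,z_i)$. Announcing the whole space is *silence*. The players then choose actions freely.

Thus signals are verifiable in the same way as types. No third party learns a type or acts after the signals are drawn.

### 3.2 Inefficiency: Motivating example

Our games generalize the sneak attack in DiGiovanni and Clifton's war example.

**Definition 3.** An **attack game** has independent uniform types, including $e_1\in T_1$ and $e_2,h\in T_2$. It has a finite set $\Sigma$ of *postures*. One posture, $0$, is *idle*, and some of the others are *flagged*.

There are finitely many *attacks*, each owned by a type other than $h$. An attack is a function $g(t,x)\in\{-1,0,1\}$ of the opponent's type and posture. It vanishes against $h$ and satisfies
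$$\sum_t g(t,0)\le0. \tag{1}$$

An action consists of a posture, at most one attack, and a trade decision: $d\in\{0,1,2\}$ for player 1 and $o\in\{0,1\}$ for player 2. Payoffs are the sum of the following terms.

- An attack used by its owner transfers its value from the opponent to her. Used by any other type, it has no effect.
- At $(e_1,e_2)$, if player 2 is flagged and $o=1$, then player 1 receives $d$, and player 2 loses $3$ if $d=2$.
- At $(e_1,h)$, player 1 pays $d$ to player 2.

We say that an attack *wins* where it equals $1$ and *loses* where it equals $-1$. Unlisted values are zero. We call a pair of opposing types a *cell*, and write $N=|T_1||T_2|$.

Every cell except $(e_1,e_2)$ is zero-sum. The first-best welfare is $1/N$, and positive welfare requires $e_2$ to be flagged in that cell.

**Example 1 (Who goes first?).** Let $T_1=\{e_1,\circ_1\}$ and $T_2=\{e_2,\circ_2,h,*\}$. There is one idle posture and one flagged posture. The attacks are:

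- **(A1)** Each *null type* $\circ_i$ wins against any flagged opponent other than $h$.
- **(A2)** $e_1$ wins against an unflagged $e_2$ and loses against $*$.
- **(A3)** $e_2$ wins against an unflagged $e_1$ and loses against $\circ_1$.
- **(A4)** $*$ wins against a flagged $e_1$.

A trusted device attains the first best by telling $e_1$ and $e_2$ to flag at the same time. It also keeps $e_1$ unsure whether she faces $e_2$ or $h$, which deters $d=2$.

Without the device, whichever of $e_1,e_2$ is first told to flag can leave and attack. We could deter $e_1$ by sometimes telling her to flag against $*$, but then $*$ would leave and attack. In fact, no exact equilibrium of any disclosure protocol has positive welfare (Appendix B.2).

## 4 Undecidability of Unmediated Disclosure

### 4.1 Setup

A **schedule** assigns to each cell a random sequence of action profiles $\mathbf a^0,\dots,\mathbf a^R$. By convention $\mathbf a^{R+1}=\mathbf a^R$.

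In a *stopping deviation*, player $i$ watches her own sequence and stops at a time $k$ chosen using $a_i^0,\dots,a_i^k$ and private randomness. She then sees $a_i^{k+1}$ and chooses any action. Her opponent plays $a_{-i}^k$.

**Lemma 1.** *Suppose each $a_i^0$ is an independent draw from a law depending only on $t_i$. Then some $(R+1)$-round disclosure protocol has a strategy profile whose outcome is $\mathbf a^R$ and against which every deviation is equivalent to a stopping deviation.*

The proof is in Appendix A.

For the other direction, consider a schedule of postures in an attack game. Write $\Pr_{st}$ and $\mathbb E_{st}$ for its law in the cell of $s$ and $t$, and $x_s^k$ for the posture of $s$ at time $k$.

**Definition 4.** The schedule is **$\eta$-safe** if it starts idle and
$$\sum_t\mathbb E_{st}\big[\mathbf 1_E\,g(t,x_t^k)\big]\le\eta$$
for every type $s$, attack $g$ of $s$, time $k$, and event $E$ determined by $x_s^0,\dots,x_s^{k+1}$.

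An equilibrium might seem able to violate safety by threatening to attack whoever leaves. The next lemma shows that such threats give almost no slack.

**Lemma 2.** *Every $\epsilon$-equilibrium of an $r$-round protocol for an attack game yields a $3N(r+1)\epsilon$-safe schedule, with $R=r+1$, that ends in the equilibrium postures.*

*Proof.* Fix all randomness in advance. For $0\le k\le r$, define the *backup* $a_i^k$ as the action that $i$ takes if her opponent follows the equilibrium for $k$ rounds and is then silent. Let $x_i^k$ be its posture, and put $x_i^{-1}=0$. A player who falls silent after round $k$ still receives the next message. She can therefore compute her own backups through $k+1$, while her opponent plays $a_{-i}^k$.

Define a player's *score* as her expected payoff summed over cells, omitting the payoffs of type $h$. Deviating raises a score by at most $N\epsilon$. Let $X_1,X_2$ be the equilibrium scores. Attack transfers cancel, so
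$$X_1+X_2\le\Pr_{e_1e_2}(d=1,\ o=1,\ e_2\text{ flagged})-\Pr_{e_1h}(d=1)\le N\epsilon. \tag{2}$$
The second inequality holds because the middle expression is player 1's gain from replacing $d=1$ by $d=2$.

Let $\gamma$ be a rule that chooses an attack, or none, from $i$'s type and her backups through $k+1$. Let $V_i^k(\gamma)$ be its expected value against $x_{-i}^k$, summed over cells. Let $w_i^k$ be the value $V_i^{k-1}$ of the attack contained in $a_i^k$. The law of $a_i^0$ does not depend on the opponent's type. So (1) gives $V_i^{-1}(\gamma)\le0$, and in particular $w_i^0\le0$.

Suppose $i$ falls silent after round $k$, takes the *earlier* posture $x_i^{k-1}$, attacks according to $\gamma$, and sets her trade decision to zero. Her score is exactly
$$V_i^k(\gamma)-w_{-i}^k.$$
Taking $k=0$ and no attack gives $X_i\ge-N\epsilon$ for both players. By (2), $X_i\le2N\epsilon$. Hence every rule satisfies
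$$V_i^k(\gamma)\le w_{-i}^k+3N\epsilon.$$
In particular, $w_i^{k+1}\le w_{-i}^k+3N\epsilon$. Induction gives $V_i^k(\gamma)\le3N(k+1)\epsilon$.

Now let $\gamma$ be the rule under which only type $s$ attacks, using $g$ on $E$. Renumbering the times $-1,\dots,r$ as $0,\dots,R$ proves the lemma. ∎

### 4.2 Main theorem

**Theorem 1.** *An algorithm maps each Turing machine to a finite two-player Bayesian game, with integer payoffs and independent uniform types, such that:*

*(a) Some mediated equilibrium maximizes $u_1+u_2$ at every type profile and has welfare $1$. Without communication there is an equilibrium of welfare $0$.*

*(b) If the machine halts, some disclosure protocol has an exact equilibrium of welfare $1$.*

*(c) If the machine does not halt, every $\epsilon$-equilibrium of every $r$-round disclosure protocol has welfare at most $Cr^4\epsilon$, where $C$ depends only on the game.*

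**Construction.** A FRACTRAN program is a finite list of positive fractions in lowest terms. From a positive integer $n$ it moves to $fn$, where $f$ is the first fraction that makes $fn$ an integer. It halts if there is none. Conway (1987) showed that one can compute, from a Turing machine, a program and a starting value $n_0$ that halt exactly when the machine does.

Multiply every fraction by a fixed prime that divides no denominator. This preserves halting and ensures that the $i$th value satisfies $n_i\ge2^i$.

Let $m$ be the product of the denominators. The fraction applied to $n$ depends only on $j=n\bmod m$. Write it as $p_j/m$, with $p_j=0$ if the program halts at such $n$. Put
$$D=\max\{m,n_0,p_0,\dots,p_{m-1}\},\qquad M=7mD.$$
Let $\|z\|$ denote the distance from $z$ to $M\mathbb Z$.

We extend Example 1. A posture is now a triple $(\alpha,\beta,f)\in\mathbb Z_M\times\mathbb Z_M\times\{0,1\}$, consisting of an *input*, an *output*, and a flag. It is flagged if $f=1$. The idle posture is $(0,0,0)$.

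Add *gear types* $(j,\ell)\in\mathbb Z_m\times\mathbb Z_4$. They belong to player 1 for even $\ell$ and to player 2 for odd $\ell$. Write $\theta_{-1}=*$ and $\theta_i=(n_i\bmod m,\ i\bmod4)$ whenever $n_i$ is defined. The **joints** are the ordered cells $*\to\theta_0$ and $(j,\ell)\to(j',\ell+1)$, for all $j,j',\ell$.

At a joint, a sender's posture $(\alpha,\beta,f)$ and a receiver's posture $(\alpha',\beta',f')$ **fit** if the following hold.

- **(F1)** $\|\beta-\alpha'\|\le1$.
- **(F2)** At $(j,\ell)\to(j',\ell+1)$, we have $\|m\beta-p_j\alpha\|\le D$. If also $f=f'=1$, then $m\beta=p_j\alpha$ and $\alpha'=\beta$ in $\mathbb Z_M$, and $\alpha'\equiv j'\pmod m$.
- **(F3)** At $*\to\theta_0$, we have $\|\beta\|\le D$. If also $f'=1$, then $f=1$ and $\alpha'=\beta=n_0$ in $\mathbb Z_M$.

Two idle postures always fit. Keep (A1)–(A3), modify (A4), and add two families of attacks.

- **(A4)** $*$ wins against a flagged $e_1$ and loses against a flagged $\theta_0$.
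- **(A5)** For each joint $s\to t$ with $t=(j,\ell)$ and $p_j\ne0$, type $t$ has an attack that wins against a flagged $s$ and loses against every flagged $t'$ with $t\to t'$.
- **(A6)** For each joint and each pair of postures that do not fit there, name the two types $s,t$ and their postures $x,y$ so that $x\ne0$. Add a new *test type* $\tau$ on the side of $s$. Type $t$ has an attack that wins against $s$ in posture $x$ and loses against a flagged $\tau$. Type $\tau$ has an attack that wins against $t$ in posture $y$ and loses against the opposing null type.

All attacks satisfy (1). Finally, multiply payoffs by $N$ so that the first-best welfare is $1$. The proofs use the unscaled game.

*Proof sketch.* Type $e_1$ can now be told to flag against $*$, provided that $\theta_0$ is sometimes flagged. Any positive probability of this suffices, because the exchange can be spread over many rounds.

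The tests force postures at adjacent times to fit. Inputs and outputs then move around $\mathbb Z_M$ in small steps, so a history records an integer: its net displacement. By (F2), a gear multiplies that integer by $p_j/m$.

By (A5), a gear that may be facing a flagged predecessor must find a flagged successor at least as likely. So a flagged $\theta_0$ requires a history of displacement $n_0$, which requires one of displacement $n_1$, and so on. If the program halts, these requirements can all be met. Otherwise some displacement exceeds what the available rounds allow. Appendix B gives the full proof. ∎

**Corollary 1.** *No algorithm approximates the supremum of exact-equilibrium welfare over disclosure protocols to within an error less than $1/2$, even for games whose first-best welfare is $1$. When the first best is attainable, the number of rounds needed has no computable bound in terms of the game.*

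*Proof.* The first claim follows from (b) and (c). The proof of (c) uses only that the program runs for $I$ steps, where $I$ is least with $2^I>2(r+1)$. A computable bound on $r$ would therefore bound the halting time. ∎

The proof of (c) uses only three features of a protocol:

- The law of a player's initial information does not depend on the opponent's type.
- Each message is computed from the sender's information and earlier messages.
- A player can fall silent.

The deviations in the proof run the deviator's own strategy $O(r)$ times and keep a counter. Thus (c) also applies to cryptographic protocols with certified inputs, where $\epsilon$ bounds only the gains from efficient deviations.

## 5 Implementation with Small Incentive Error

We now turn to what can always be done. Let $\Delta$ be the difference between the largest and smallest payoffs. The first result is the standard hidden-round argument. It shows that some polynomial dependence on $r$ in Theorem 1(c) is necessary.

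**Proposition 1.** *For every $R\ge1$, every mediated equilibrium is the outcome of a $\Delta/R$-equilibrium of an $(R+1)$-round disclosure protocol.*

*Proof.* Draw $K$ uniformly from $\{1,\dots,R\}$. Before time $K$, schedule independent draws from the punishments $\nu_i$. From time $K$ on, schedule one fixed draw from $\mu$. Apply Lemma 1.

Telling a deviator when $K$ arrives can only help her. Fix her private randomness and her punishment draws, and let $k$ be the time at which she would stop if $K$ had not arrived. If $K\le k$, obedience bounds her payoff. If $K>k+1$, INTIR does. The remaining event has probability at most $1/R$. All three events are independent of types. ∎

A policy is a *communication equilibrium* if no type gains by misreporting to the mediator, disobeying its recommendation, or both.

**Theorem 2.** *For every correlated policy $\mu$ of a finite two-player game there is $\lambda\in(0,1)$ with the following property. For every $n\ge1$, some $(2n+1)$-round disclosure protocol has a strategy profile such that:*

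*(i) at every type profile, the outcome is within $(1-\lambda)^n$ of $\mu$ in total variation;*

*(ii) the outcome of any deviation can be reproduced exactly, against all opposing types at once, by a random report to the mediator $\mu$ followed by a random choice of action.*

*If $\mu$ is a communication equilibrium, this profile is a $\Delta(1-\lambda)^n$-equilibrium.*

*Proof sketch.* The schedule switches from dummy actions to real ones at a geometric time. Each player's dummy action is slightly correlated with the opponent's preceding one. The correlation is chosen so that leaving at any time has the same effect as a nearly uniform false report. Appendix C gives the full proof. ∎

In cryptographic terms, simultaneous messages and verifiable correlated signals give complete fairness for every finite two-party functionality. For functionalities of unbounded size, simultaneous broadcast is known not to suffice (Gordon et al. 2010).

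## 6 Discussion

With a trusted device, the attainable outcomes are described by finitely many linear inequalities. Without one, no algorithm can distinguish games in which exact equilibria attain all of the surplus from games in which they attain none. A general account of when conditional disclosure is dispensable must therefore restrict the games, tolerate incentive error, or use conditions that cannot be checked.

Our games are not generic, since participation constraints bind for every type except $h$. Players who ignore gains below a fixed threshold can use Proposition 1. Our positive results concern Bayesian Nash equilibrium, and they rely on private, verifiable signals.

We leave two questions open. One is whether undecidability persists when the protocol must reproduce a device on every certified input, including inputs that are never used in equilibrium. The other is whether natural classes of bargaining games admit a decidable criterion.

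## References

- Asharov, G.; Beimel, A.; Makriyannis, N.; and Omri, E. 2015. Complete characterization of fairness in secure two-party computation of Boolean functions. *TCC*.
- Cleve, R. 1986. Limits on the security of coin flips when half the processors are faulty. *STOC*.
- Conway, J. H. 1987. FRACTRAN: A simple universal programming language for arithmetic. In *Open Problems in Communication and Computation*.
- Daza, V.; and Makriyannis, N. 2017. Designing fully secure protocols for secure two-party computation of constant-domain functions. *TCC*.
- DiGiovanni, A.; and Clifton, J. 2022. Commitment games with conditional information disclosure. arXiv:2204.03484.
- Even, S.; and Yacobi, Y. 1980. Relations among public key signature systems. Technical report, Technion.
- Fischer, M.; Lynch, N.; and Merritt, M. 1986. Easy impossibility proofs for distributed consensus problems. *Distributed Computing* 1.
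- Forges, F. 2013. A folk theorem for Bayesian games with commitment. *Games and Economic Behavior* 78.
- Forges, F.; and Koessler, F. 2005. Communication equilibria with partially verifiable types. *Journal of Mathematical Economics* 41.
- Forges, F.; and Koessler, F. 2008. Long persuasion games. *Journal of Economic Theory* 143.
- Gafni, E.; and Koutsoupias, E. 1999. Three-processor tasks are undecidable. *SIAM Journal on Computing* 28.
- Gordon, S. D.; Hazay, C.; Katz, J.; and Lindell, Y. 2011. Complete fairness in secure two-party computation. *Journal of the ACM* 58.
- Gordon, S. D.; Ishai, Y.; Moran, T.; Ostrovsky, R.; and Sahai, A. 2010. On complete primitives for fairness. *TCC*.
- Gordon, S. D.; and Katz, J. 2010. Partial fairness in secure two-party computation. *EUROCRYPT*.
- Groce, A.; and Katz, J. 2012. Fair computation with rational players. *EUROCRYPT*.
- Ishai, Y.; Kushilevitz, E.; Meldgaard, S.; Orlandi, C.; and Paskin-Cherniavsky, A. 2013. On the power of correlated randomness in secure computation. *TCC*.
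- Kalai, A. T.; Kalai, E.; Lehrer, E.; and Samet, D. 2010. A commitment folk theorem. *Games and Economic Behavior* 69.
- Tennenholtz, M. 2004. Program equilibrium. *Games and Economic Behavior* 49.
- Vida, P.; and Forges, F. 2013. Implementation of communication equilibria by correlated cheap talk: The two-player case. *Theoretical Economics* 8.

## A Proof of Lemma 1

Identify each $T_i$ and $A_i$ with a cyclic group. Draw the following independently:

- a sample $\mathbf a^1(\mathbf t),\dots,\mathbf a^R(\mathbf t)$ of the schedule for each cell $\mathbf t$;
- uniform shifts $v_i\in T_i$;
- uniform pads $\kappa_i^k(\mathbf c)\in A_i$ for all $i$, $k$, and $\mathbf c\in T_1\times T_2$.

Player $i$'s signal consists of $v_i$, all entries $a_i^k(\mathbf c-\mathbf v)+\kappa_i^k(\mathbf c)$, and all of her opponent's pads. She draws $a_i^0$ herself.

To disclose a function of $(t_i,z_i)$, a player announces the level set containing the truth. In the first round she discloses $c_i=t_i+v_i$. In round $k+1$ she discloses $\kappa_{-i}^k(\mathbf c)$, which lets her opponent decode $a_{-i}^k(\mathbf t)$. If the opponent's announcement ever fails to determine the value due, she is silent thereafter. She plays the last action she decoded, or $a_i^0$ if there is none.

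Announcements must be true, so a deviator can withhold a value but cannot alter it. Conditional on the types and the sampled schedules, her signal and $c_{-i}$ are jointly uniform. Each later message is determined by these, her type, and her next scheduled action. She therefore observes only her own sequence and independent noise.

If she first withholds in round $k+2$, she decides using her sequence through time $k$, learns $a_i^{k+1}$, and faces $a_{-i}^k$. Withholding in the first round is the case $k=0$ with less information. Never withholding is the case $k=R$. ∎

## B Proof of Theorem 1

In B.1 and B.3, a non-gear type that is told to flag uses the posture $(0,0,1)$, unless a path is specified for it.

### B.1 The mediated equilibrium

Recommend no attacks. Tell $e_1$ to flag and choose $d=1$ when her opponent is $e_2$ or $h$. Tell $e_2$ to flag and choose $o=1$ when his opponent is $e_1$. In all other cases recommend the idle posture and trade decision zero. This maximizes the sum of payoffs in every cell. Every type except $h$ has interim payoff zero, and $h$ has a positive payoff.

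When told to flag, $e_1$ finds $e_2$ and $h$ equally likely, so every $d$ yields zero. Attacks (A1)–(A4) never win. The owners of (A5) and (A6) learn nothing and face idle opponents, so (1) applies. Thus the policy is obedient.

An idle opponent who neither attacks nor trades holds every type to at most zero, again by (1). This proves INTIR. It also shows that such play by both players is an equilibrium of welfare zero. The same argument applies to Example 1.

### B.2 The machine does not halt

Take an $\eta$-safe schedule from Lemma 2, with $\eta=3NR\epsilon$.

**Step 1: The exchange is slow.** Let
$$\varphi=\max_k\Pr_{*\theta_0}(\theta_0\text{ flagged at }k).$$
Let $y_i^k$ be the probability that $e_i$ is flagged at time $k$ in the cell $(e_1,e_2)$. For every $k$, (A4) and (A1) give
$$\Pr_{e_1*}(e_1\text{ flagged at }k)\le\varphi+\eta,\qquad \Pr_{e_2\circ_1}(e_2\text{ flagged at }k)\le\eta.$$
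Apply (A2) and (A3) at time $k$, each on the event that its owner is flagged at $k+1$. This gives
$$y_1^{k+1}-y_2^k\le\varphi+2\eta,\qquad y_2^{k+1}-y_1^k\le2\eta.$$
Since $y_i^0=0$,
$$N\cdot\text{welfare}\le y_2^R\le R(\varphi+2\eta). \tag{3}$$
In Example 1 the same calculation holds with $\varphi=0$, which proves the claim made there. It remains to bound $\varphi$.

**Step 2: Postures rarely fail to fit.** Take $s,t,x,y,\tau$ as in (A6), and times with $|k-k'|\le1$. Let $\circ$ be the null type opposing $\tau$. Then
$$
\begin{aligned}
\Pr_{st}(x_s^k=x,\ x_t^{k'}=y)
&\le\Pr_{\tau t}(\tau\text{ flagged at }k,\ x_t^{k'}=y)+\eta\\
&\le\Pr_{\tau\circ}(\tau\text{ flagged at }k)+2\eta\\
&\le3\eta.
\end{aligned}
$$
The first line uses the attack of $t$ at time $k$ on the event $x_t^{k'}=y$. The second uses the attack of $\tau$ at time $k'$ on the event that $\tau$ is flagged at $k$. The third uses (A1).

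Call a realization at a joint *regular* if the two postures fit at every pair of times differing by at most one. By a union bound, a realization at any given joint is irregular with probability at most
$$\zeta=9(R+1)|\Sigma|^2\eta.$$

**Step 3: Gears multiply exactly.** A sequence in $\mathbb Z_M$ that starts at zero and has steps of norm at most $2$ lifts uniquely to an integer sequence that starts at zero and has steps in $[-2,2]$. We say that a sequence *reaches $n$ at $k$* if its initial segment through time $k$ has such a lift ending at $n$.

We use the following fact. Suppose an integer sequence starts at zero, has steps of size at most $4D$, and stays within $D$ of $M\mathbb Z$. Then it stays in $[-D,D]$. Indeed, a term following one in $[-D,D]$ has absolute value at most $5D<M-D$.

Consider a regular realization. By (F1) at adjacent times, the sender's output and the receiver's input have steps of norm at most $2$. Let $\tilde\beta$ and $\tilde\alpha'$ be their lifts. The fact applies to $\tilde\beta-\tilde\alpha'$, so the lifts agree whenever $\beta=\alpha'$. We obtain two conclusions.

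(i) At $*\to\theta_0$, suppose $\theta_0$ is flagged at $k$. By (F3), so is $*$, and the fact applies to $\tilde\beta$. Thus $|\tilde\beta^k|\le D$ and $\tilde\beta^k\equiv n_0\pmod M$, so $\tilde\beta^k=n_0$. Hence the input of $\theta_0$ reaches $n_0$ at $k$.

(ii) At $\theta_i\to t'$, suppose both types are flagged at $k$ and the input of $\theta_i=(j,\ell)$ reaches $n_i$ at $k$, with lift $\tilde\alpha$. By (F2), the fact applies to $m\tilde\beta-p_j\tilde\alpha$ through time $k$. At time $k$ this quantity is a multiple of $M$, so it is zero. Hence $\tilde\beta^k=n_{i+1}$, and the input of $t'$ reaches $n_{i+1}$ at $k$. The last condition in (F2) then forces $t'=\theta_{i+1}$.

**Step 4: The computation runs out of room.** Fix $k$. Let $\gamma_i$ be the probability, at the joint $\theta_{i-1}\to\theta_i$, that both types are flagged at $k$ and the input of $\theta_i$ reaches $n_i$ at $k$. By (i),
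$$\Pr_{*\theta_0}(\theta_0\text{ flagged at }k)\le\gamma_0+\zeta.$$

The program does not halt at $n_i$, so $\theta_i$ owns the attack (A5) for this joint. Apply it at time $k$ on the event $E$ that $\theta_i$ is flagged at $k$ and its input reaches $n_i$ at $k$. Using (ii) at each of the $m$ successors gives
$$\gamma_i\le\eta+\sum_{t':\,\theta_i\to t'}\Pr_{\theta_it'}(E,\ t'\text{ flagged at }k)\le\gamma_{i+1}+m\zeta+\eta.$$

Let $I$ be least with $2^I>2R$. No sequence reaches $n_I\ge2^I$ within $R$ steps, so $\gamma_I=0$. Therefore
$$\varphi\le\zeta+I(m\zeta+\eta)=O(\eta R\log R).$$
By (3), welfare is $O(\epsilon R^3\log R)$. This proves (c).

### B.3 The machine halts

Suppose the program halts at $n_H$. Put $n_{-1}=n_{H+1}=0$ and
$$L=\max_i n_i,\qquad \rho=\frac1{(H+1)(L+1)},\qquad R=L+\frac2\rho+1.$$

**Paths.** For $-1\le i\le H$, define *path $i$* to have input and output
$$\left\lfloor\frac{n_i\min(k,L)}L\right\rfloor,\qquad\left\lfloor\frac{n_{i+1}\min(k,L)}L\right\rfloor$$
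at time $k$, reduced modulo $M$. It is flagged from time $L$ on, except that path $0$ is flagged from time $L+1$ on. Each path starts idle and is constant from time $L+1$.

Paths $i-1$ and $i$ form a regular realization at $\theta_{i-1}\to\theta_i$. Condition (F1) holds because $n_i\le L$. The bound in (F2) holds because rounding changes $m\beta-p_j\alpha$ by at most $\max(m,p_j)$. The bound in (F3) holds because $n_0\le D$. All required equalities hold from time $L$ on. The delayed flag of path $0$ gives the remaining condition in (F3).

**The schedule.** Nobody attacks. In all cases not specified below, players are idle and their trade decisions are zero.

*Joints.* For each $0\le i\le H$, the cell $(\theta_{i-1},\theta_i)$ contains *run $i$* with probability $\rho$. In this run the two types follow paths $i-1$ and $i$. Runs in the same cell are disjoint events.

*Tests.* Take $s,t,x,y,\tau$ as in (A6). Consider each run in the cell $(s,t)$ and each maximal interval $[k_0,k_1]$ on which $s$ has posture $x$ in that run. For each such run and interval, the cell $(\tau,t)$ contains a separate *branch* of probability $\rho$. In this branch, $t$ follows its path from the run through time $k_1+1$ and then stays fixed, while $\tau$ flags from time $k_0$ on. There are at most $(H+1)(L+1)$ branches, so their total probability is at most one.

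*Exchange.* Draw $K$ uniformly from $\{L+1,\dots,L+2/\rho\}$.

- In $(e_1,e_2)$ and $(e_1,h)$, type $e_1$ flags and chooses $d=1$ from time $K$ on.
- In $(e_1,e_2)$, type $e_2$ flags and chooses $o=1$ from time $K+1$ on.
- In $(e_1,*)$, type $e_1$ flags and chooses $d=1$ at times $K$ and $K+1$ only. Type $*$ follows path $-1$ with probability one.

Each type's scheduled action is determined by its posture, so its history of actions carries no further information.

**The schedule is $0$-safe.** Fix an attack, a time $k$, and a history of its owner through $k+1$. We check that the winning probability, summed over cells, is at most the losing probability.

- (A1): Every opponent of a null type is idle.
- (A2): A win requires $k\le K$. For each such $K$, the history of $e_1$ through $k+1$ is the same against $*$ as against $e_2$.
- (A3): A win requires $k<K$. The history of $e_2$ through $k+1$ is then idle, and this history has probability one against $\circ_1$.
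- (A4): A win requires $k\ge L+1$ and the history of path $-1$, and has probability at most $\rho$. Run $0$ gives a loss of probability $\rho$ with the same history.
- (A5): A win in run $i$ requires $k\ge L$. Also $i<H$, because $\theta_H$ owns no such attack. Run $i+1$ gives the owner the same history and a flagged successor.
- (A6), for $t$: A win occurs in some run, with $k$ in one of its intervals $[k_0,k_1]$. The corresponding branch gives $t$ the same history through $k+1$ and has $\tau$ flagged at $k$.
- (A6), for $\tau$: By regularity, $t$ never has posture $y$ in a branch from time $k_0-1$ on. So at any win, the history of $\tau$ through $k+1$ is idle. This history has probability one against the null type.

In (A5) and (A6), distinct winning runs are matched to distinct losing runs or branches of equal probability.

**Equilibrium.** Apply Lemma 1. The final actions give welfare $1/N$ and give every type except $h$ interim payoff zero.

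A stopping deviator is never attacked and never faces $d=2$. Split her payoff according to the stopping time $k$ and her history through $k+1$. By safety, her attack contributes at most zero to each term. The trade decision of $e_1$ also contributes at most zero, because her history has the same law against $e_2$ and $h$. Finally, $h$ receives $1$ from $e_1$ on the equilibrium path and at most $1$ after any deviation. No type gains, which proves (b). ∎

## C Proof of Theorem 2

Write $s,a$ for player 1's type and action, and $t,b$ for player 2's. Let $\mu_1,\mu_2$ be the marginals of $\mu$. Define
$$\pi_1(a\mid s)=\frac1{|T_2|}\sum_t\mu_1(a\mid s,t),\qquad \pi_2(b\mid t)=\frac1{|T_1|}\sum_s\mu_2(b\mid s,t).$$
Regard $\mu$ as a matrix with rows $(s,a)$ and columns $(t,b)$, keeping only indices at which $\pi_1$ or $\pi_2$, respectively, is positive.

**Couplings.** Let $U_1$ be the span of the vectors $\mu_1(\cdot\mid\cdot,t)-\pi_1$ for $t\in T_2$. Define $U_2$ symmetrically. Every vector in $U_1$ sums to zero over $a$ for each $s$, so $\pi_1\notin U_1$. Choose a linear projection $P$ onto $U_1$ with $P\pi_1=0$, and set
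$$B(s,a;t,b)=(P\mu)(s,a;t,b)-\big(\mu_1(a\mid s,t)-\pi_1(a\mid s)\big)\pi_2(b\mid t).$$

Every column of $B$ lies in $U_1$, so $B$ sums to zero over $a$. It also sums to zero over $b$, because $P\mu_1(\cdot\mid\cdot,t)=\mu_1(\cdot\mid\cdot,t)-\pi_1$. Thus, for small $\lambda>0$,
$$Q=\pi_1\pi_2+\frac\lambda{1-\lambda}B$$
is a coupling of $\pi_1(\cdot\mid s)$ and $\pi_2(\cdot\mid t)$ in every cell. Exchanging the players gives a matrix $B'$ with rows in $U_2$, and a coupling $Q'$.

**The schedule.** Draw $(a,b)$ from $\mu$, and draw $K\ge1$ with $\Pr(K=l)=\lambda(1-\lambda)^{l-1}$. Make the following further draws independently.

- At times $0$ and $2K-1$, draw the actions from $\pi_1\pi_2$.
- For each $1\le l<K$, draw $(a^{2l},b^{2l-1})$ from $Q$ and $(a^{2l-1},b^{2l})$ from $Q'$.

From time $2K$ on, use $(a,b)$. Truncate at $R=2n$ and apply Lemma 1. Since $\Pr(K>n)=(1-\lambda)^n$, part (i) holds.

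**Deviations.** By symmetry, consider a stopping deviation of player 1. Given $K$, her actions before time $2K$ are independent draws from $\pi_1(\cdot\mid s)$, independent of $(a,b)$. She can therefore generate $K$ and these draws without contacting the mediator. There are three cases.

*She has not stopped before $2K$.* She reports truthfully and uses the recommendation as the rest of her sequence. This gives the correct joint law.

*She stops at $2l-1$ with $l\le K$.* Conditional on her history and on $K\ge l$, the pair $(a^{2l},b^{2l-1})$ has law
$$(1-\lambda)Q+\lambda\mu_1\pi_2=\pi_1\pi_2+\lambda P\mu.$$
To reproduce it, she reports a uniform $s'$, receives $a'$, and sets $a^{2l}=a$ with probability
$$\pi_1(a\mid s)+\lambda|T_1|\,P(s,a;s',a').$$
These numbers sum to one over $a$, because the columns of $P$ lie in $U_1$. They are nonnegative for small $\lambda$.

*She stops at $2l$ with $l<K$.* Any further action she sees is an independent draw from $\pi_1$. For $l=0$, a uniform report reproduces the opponent's law $\pi_2$. For $l\ge1$, that law is
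$$\pi_2+\frac\lambda{1-\lambda}\cdot\frac{B'(s,a^{2l-1};\cdot)}{\pi_1(a^{2l-1}\mid s)}.$$
Every vector in $U_2$ has the form $\sum_{s'}c_{s'}\mu_2(\cdot\mid s',\cdot)$ with $\sum_{s'}c_{s'}=0$. So for small $\lambda$, a nearly uniform report reproduces this law for all $t$ at once.

Only finitely many smallness conditions were imposed on $\lambda$, and none depends on $n$. This proves (ii).

If $\mu$ is a communication equilibrium, (ii) bounds the payoff from every deviation by the payoff under $\mu$. By (i), following the protocol falls short of that payoff by at most $\Delta(1-\lambda)^n$. ∎
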